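\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Convex Episodic $Q$-Learning:\\ A Short Convergence Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the main theorem of Gattami (2024) on episodic $Q$-learning with a two-layer network trained by convex optimization. It asserts that the parameters converge to a point $w$ with
\[
|w-w^\star|\le C\rho,
\]
where $\rho$ is the regularization parameter and $w^\star$ solves a projected Bellman equation. As printed, the theorem is false: we give a stable scalar system that meets its hypotheses and on which the parameters oscillate forever. The original proof, however, works with one batch of data that stays fixed over the episodes. In that setting we prove the conclusion by a short argument on the outputs of the network. The argument needs no lower bound on the horizon, treats both step-size rules and all discount factors $\gamma\in(0,1]$ at once, and gives a constant $C$ that is independent of $\rho$.
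\end{abstract}

\section{Introduction}

\subsection{Background}
For a system $x_{t+1}=f(x_t,u_t)$ with cost $c$ and discount factor $\gamma$, the optimal $Q$-function satisfies
\[
Q(x,u)=c(x,u)+\gamma\min_{u'}Q(f(x,u),u').
\]
A common way to approximate it is to evaluate the right-hand side along a trajectory, fit a neural network to these values, and repeat. For a two-layer ReLU network with weight decay, each fit can be written as a convex program \cite{pilanci}. Gattami \cite{gattami} used this to design Algorithm~\ref{alg}, and stated that its parameters converge to within $\mathcal O(\rho)$ of the optimal ones once the episodes are long enough. We ask how much of this statement is true, and how simply that part can be proved.

\subsection{Related Work}
The argument in \cite{gattami} rewrites the convex program as a weighted ridge regression, completes the square in a block matrix, and estimates the resulting inverses. It ends with a bound on $\limsup_k\|w_k-w^\star\|$, which by itself does not give convergence. We know of no other proof, and of no earlier correction. Gaur et al.\ \cite{gaur} analyze a different fitted $Q$-iteration built on the same convex program.

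The work closest to our proof is the analysis of Lasso-TD by Ghavamzadeh et al.\ \cite{lassotd}. They show that the $\ell_1$-regularized fit is nonexpansive. For $\gamma<1$, its composition with the pathwise Bellman operator of \cite{lstd} is therefore a contraction. We take this idea from them. To include $\gamma=1$ we use the firm nonexpansiveness of Moreau's proximal map and the identity behind the Krasnosel'ski\u{\i}--Mann iteration, both of which can be found in \cite{bc}. Damping and variational inequalities were applied to projected equations in \cite{by,bertsekas}. The norm $N$ below is an atomic norm in the sense of \cite{atomic}. Mishkin and Pilanci \cite{mishkin} show that the convex program has unique fitted values, and they study its solution sets and their continuity. We prove the few facts of this kind that we need.

Oscillation caused by greedy data collection is also a known phenomenon; see \cite{gordon,gopalan} and the references there. Our counterexample shows that the hypotheses of \cite{gattami} do not exclude it.

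\begin{algorithm}[t]
\caption{The episodic algorithm of \cite{gattami}}
\label{alg}
\begin{algorithmic}[1]
\STATE Obtain activation patterns $D_1,\dots,D_P$ from a preliminary run, and choose $w_1$.
\FOR{$k=1,2,\dots$}
\STATE Observe $x_1$ and run the system for $T$ steps, with $u_t\in\arg\min_uQ(x_t,u,w_k)$ for $t\le T+1$.
\STATE Form the rows $X_t=(1,x_t^\T,u_t^\T)$ and the targets $c(x_t,u_t)+\gamma Q(x_{t+1},u_{t+1},w_k)$, $t\le T$.
\STATE Let $\hat w_k$ solve (\ref{program}) for these data, and put $w_{k+1}=(1-\alpha_k)w_k+\alpha_k\hat w_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Contributions}
We do not prove Theorem~1 of \cite{gattami} as printed, because it is false. Proposition~\ref{counter} refutes it for each of its two step-size rules, even when $C$ may depend on everything.

Theorem~\ref{main} establishes the conclusion under the conventions that the original proof uses, which we list in Section~\ref{setting}. In that setting it is stronger than the original, since the horizon condition disappears and $C$ does not depend on $\rho$. The proof is also simpler. One optimality inequality gives both the convergence and the bias of the network outputs, and a compactness argument then lets us pass to the parameters. No formula for the minimizer and no estimate of an inverse Gram matrix is needed.

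\subsection{Notation}
\begin{tabular}{ll}
$|\cdot|$, $\langle\cdot,\cdot\rangle$ & Euclidean norm and inner product. Another norm changes only $C$.\\
$\dist(w,E)$ & Euclidean distance from $w$ to the set $E$.\\
$\pr_{\cQ}$ & Orthogonal projection onto the subspace $\cQ$.\\
$[w]_j$ & Block $j$ of the parameter vector $w$, for $j=1,\dots,2P$.\\
$(a)_+$ & $\max(a,0)$.
\end{tabular}

\section{Episodic Learning on a Fixed Batch}\label{setting}

With $z=(1,x^\T,u^\T)^\T$, the network is
\[
Q(x,u,w)=\sum_{p=1}^P\Big((z^\T[w]_p)_+-(z^\T[w]_{P+p})_+\Big).
\]
Let $X$ have rows $X_1,\dots,X_T$, let $c\in\R^T$ be the vector of observed costs, and let $D_1,\dots,D_P$ be diagonal $0$--$1$ matrices. Define
\[
\begin{gathered}
D_X=[D_1X~\cdots~D_PX],\qquad A=[D_X~~{-D_X}],\qquad R(w)=\sum_{j=1}^{2P}|[w]_j|,\\
\mathcal K=\{(a_1,\dots,a_P):(2D_p-I)Xa_p\ge0\text{ for all }p\},\qquad \W=\mathcal K\times\mathcal K.
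\end{gathered}
\]
For a target vector $y$, the training problem \cite[(6)]{gattami}, divided by two, is
\begin{equation}\label{program}
\min_{w\in\W}\ \tfrac12|Aw-y|^2+\tau R(w),\qquad \tau=\tfrac12\rho T.
\end{equation}
The set $\W$ is a polyhedral cone. Its image $\cQ=A\W=D_X\mathcal K-D_X\mathcal K$ is a convex cone closed under negation, and hence a linear subspace of $\R^T$.

\paragraph{The printed statement.}
In \cite[(8)]{gattami}, each block of the solution $\hat w_k$ is written as a scalar $v_j>0$ times a vector. Only the product enters that problem, so all positive $v_j$ are optimal. The proof then selects $v_j^2=|[\hat w_k]_j|$ on the nonzero blocks. Let $F$ be diagonal with entry $\rho/(2v_j^2)$ on block $j$. Theorem~1 of \cite{gattami} assumes that $\alpha_k=\alpha\in(0,1)$ or $\alpha_k=1/k$, and that for some $\lambda,\beta>0$,
\begin{equation}\label{printed}
\lambda TI\preceq\sum_{t=1}^T\begin{bmatrix}X_t^\T\\-X_t^\T\end{bmatrix}\begin{bmatrix}X_t&-X_t\end{bmatrix}+F,
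\qquad |x_t|^2,\ |u_t|^2\le\beta,
\qquad T>\frac32\Big(\frac{\gamma\beta}{\lambda}\Big)^2.
\end{equation}
It concludes that $w_k\to w$ with $|w-w^\star|\le C\rho$, where $w^\star$ solves the projected Bellman equation.

\paragraph{The conventions of the original proof.}
Section~4 of \cite{gattami} proceeds as follows.

First, it uses the same $X$, $c$, $D_p$ and $v_j$ in every episode. We keep $X$, $c$ and $D_p$ fixed, but we allow the $v_j$ to vary.

Second, its matrices $D'_p$ shift the network outputs by one time step and set the last continuation value to zero. Let $S(q_1,\dots,q_T)=(q_2,\dots,q_T,0)$ and $B=\gamma S$. The recursion analyzed is then
\begin{equation}\label{rec}
\hat w_k\text{ solves (\ref{program}) with }y=y_k:=c+BAw_k,\qquad w_{k+1}=(1-\alpha_k)w_k+\alpha_k\hat w_k.
\end{equation}

Third, it uses the Bellman equation on the batch, at the recorded next actions, in the form $Aw^\star=c+\pr_{\cQ}(BAw^\star)$ with $w^\star\in\W$. This can have a solution only if $c\in\cQ$, and then it is the same as
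\begin{equation}\label{bellman}
Aw^\star=\pr_{\cQ}(c+BAw^\star),\qquad w^\star\in\W.
\end{equation}
We work with (\ref{bellman}) for arbitrary $c$. The equation does not determine $w^\star$, since one may add the same element of $\mathcal K$ to both halves. We write $\W^\star$ for the set of its solutions with the least penalty $R$.

Fourth, the two matrices added in (\ref{printed}) have different sizes in general, and the inequality that the proof uses is $\lambda TI\preceq A^\T A+F$. There $F$ also carries $\rho T$ in place of $\rho$. With either scaling of $F$, that inequality implies
\begin{equation}\label{eig}
\lambda T|e|^2\le|Ae|^2+\tau\sum_{j:\,[\hat w_k]_j\ne0}\frac{|[e]_j|^2}{|[\hat w_k]_j|}
\qquad\text{for all $e$ that vanish on the zero blocks of $\hat w_k$.}
\end{equation}

We can now state the result.

\begin{theorem}\label{main}
Let $I-B$ be invertible and $|Bq|\le|q|$ for all $q$. Let $\alpha_k\in[0,1]$ satisfy $\sum_k\alpha_k(1-\alpha_k)=\infty$, and let $\lambda>0$. Then $\W^\star$ is nonempty, and there is a constant $C$, depending only on $A,\W,B,c,\lambda$, with the following property. For every $\rho>0$ and every run of (\ref{rec}) that satisfies (\ref{eig}) for all large $k$, the targets $y_k$ converge and
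\[
\limsup_{k\to\infty}\dist(w_k,\W^\star)\le C\rho.
\]
Suppose also that the block norms $|[\hat w_k]_j|$ converge (as they do when they are the same in every episode), or that (\ref{program}) has a unique solution at the limiting target. Then $w_k\to w$, and
\[
|w-w^\star|\le C\rho\qquad\text{for some }w^\star\in\W^\star.
\]
\end{theorem}

\begin{proof}
See Section~\ref{proof}.
\end{proof}

\begin{remark}
The matrix $B=\gamma S$ is admissible for every $\gamma\in(0,1]$, because $S^T=0$. Both $\alpha_k=\alpha\in(0,1)$ and $\alpha_k=1/k$ are admissible. Thus Theorem~\ref{main} contains the theorem of \cite{gattami} under the four conventions, without the last two conditions in (\ref{printed}). If the least-penalty solution of (\ref{bellman}) is unique, the same $w^\star$ serves for all $\rho$. If $C$ may depend on $\rho$, as the constant in \cite{gattami} does through the $v_j$, then any solution of (\ref{bellman}) serves after enlarging $C$.
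\end{remark}

\begin{remark}
Little depends on how the first condition in (\ref{printed}) is read. Only the last step of the proof uses (\ref{eig}), and it can be dropped if $\W^\star$ is replaced by the set $E$ of all solutions of (\ref{bellman}). Indeed, in the notation of Section~\ref{proof}, $E=\{w\in\W:Aw=q_0\}$ is a nonempty polyhedron. Hoffman's theorem \cite{hoffman} gives a constant $H$ with $\dist(w,E)\le H|Aw-q_0|$ for all $w\in\W$. Then (\ref{bias}) and (\ref{avg}) yield $\limsup_k\dist(w_k,E)\le HC_0\rho$. This remark is not used below.
\end{remark}

\section{A Counterexample}

When the batch is collected anew in every episode, as in Algorithm~\ref{alg}, the parameters need not converge. Fix $\gamma\in(0,1)$, $\rho\in(0,1]$ and $T\ge1$, and choose $b\in(0,1]$ so that
\begin{equation}\label{smallb}
\gamma b^2\sqrt{6T}<\rho(1-\gamma).
\end{equation}
Consider the scalar system
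\[
x_{t+1}=0,\qquad c(x,u)=1,\qquad |u|\le b.
\]
Its optimal $Q$-function is the constant $1/(1-\gamma)$, which one neuron represents exactly. A preliminary run from $x_1=0$ with constant input has equal rows, so its only nonzero activation pattern is $I$. We therefore take $P=1$ and $D_1=I$.

\begin{proposition}\label{counter}
In each of the following cases, Algorithm~\ref{alg} has a run on this system in which (\ref{printed}) holds in every episode, with $\beta=b^2$ and $\lambda=\rho(1-\gamma)/(2T)$, but $w_k$ does not converge.
\begin{enumerate}
\item[(a)] $\alpha_k=\alpha\in(0,1)$, $T$ is arbitrary, and every episode starts at $x_1=0$. In this run all greedy actions and all minimizers are unique.
\item[(b)] $\alpha_k=1/k$, $T=1$, and the initial states form a suitable sequence in $\{-b,b\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each episode below, all rows of $X$ equal one vector $z^\T$ with $|z|\ge1$, and all targets equal one number $y\ge1$. A feasible $w$ with output $m$ has $R(w)\ge|m|/|z|$. For $m>0$, the constraint $z^\T[w]_2\ge0$ shows that equality holds only at $w=(mz/|z|^2,0)$. Minimizing $(m-y)^2+\rho|m|/|z|$, we find that (\ref{program}) has the unique solution
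\begin{equation}\label{explicit}
\hat w=(sz,0),\qquad s=\frac{y-\rho/(2|z|)}{|z|^2}>0.
\end{equation}

(a) Put $r=\sqrt{1+b^2}$, $\theta=\alpha/(2-\alpha)\in(0,1)$, and
\[
a=\frac{1-\rho/(2r)}{r^2-\gamma(1-\theta b^2)}>0.
\]
Suppose that $[w_k]_1=a(1,0,\sigma\theta b)$ and $[w_k]_2=0$, where $\sigma=\pm1$. Then $Q(0,u,w_k)=a(1+\sigma\theta bu)$ for $|u|\le b$, so the unique greedy action is $-\sigma b$. Hence $z=(1,0,-\sigma b)$ and $y=1+\gamma a(1-\theta b^2)$, and (\ref{explicit}) gives $s=a$. Since $(1-\alpha)\theta-\alpha=-\theta$, the update is
\[
[w_{k+1}]_1=a(1,0,-\sigma\theta b),\qquad[w_{k+1}]_2=0.
\]
Started at either of these two distinct points, the algorithm alternates between them. Moreover, $|\hat w_k|=ar\le r/(r^2-\gamma)\le1/(1-\gamma)$.

(b) Start from $w_1=0$, and let $\xi_k$ be the initial state of episode $k$. Suppose that $[w_k]_2=0$ and $|w_k|\le1/(1-\gamma)$. Comparing the greedy action at state $0$ with $u=0$ gives $1\le y\le1+\gamma|w_k|\le1/(1-\gamma)$. By (\ref{explicit}), $[\hat w_k]_2=0$ and $|\hat w_k|\le y$, so both properties pass to $w_{k+1}$. Since $|z|^2\le3$, the coefficient in (\ref{explicit}) satisfies $s_k\ge1/6$. The state coordinate of $[w_{k+1}]_1$ is $\frac1k\sum_{i\le k}s_i\xi_i$. Take $\xi_k=b$ until this average exceeds $b/12$, then $\xi_k=-b$ until it is below $-b/12$, and so on. Every phase ends, so $w_k$ does not converge.

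It remains to check (\ref{printed}). In both cases take $v_1^2=|\hat w_k|\le1/(1-\gamma)$, and any $v_2\in(0,1]$ on the zero block. Then $F\succeq\frac12\rho(1-\gamma)I=\lambda TI$. The Gram matrix is positive semidefinite, so the first condition holds. The second is clear, and the third is equivalent to (\ref{smallb}).
\end{proof}

For instance, take $T=b=\rho=1$, $\gamma=1/4$ and $\alpha=1/2$. The horizon condition reads $1>2/3$, and $[w_k]_1$ alternates between approximately $(0.353,0,0.118)$ and $(0.353,0,-0.118)$.

Case (a) isolates the cause of the failure. The block norms are constant, (\ref{eig}) holds, and the targets are $c+BAw_k$ with $B=\gamma I$, which Theorem~\ref{main} allows. The only hypothesis violated is that $X$ stays fixed.

\section{Proof of Theorem \ref{main}}\label{proof}

For $q\in\cQ$, let
\[
N(q)=\min\{R(w):w\in\W,\ Aw=q\},
\]
and let $M(q)$ be the set of minimizers. It is nonempty, compact and convex. The function $N$ is positive away from $0$. It is subadditive and positively homogeneous because $\W$ is a convex cone, and it is even because the two halves of $w$ can be exchanged. So $N$ is a norm on $\cQ$, and $N(q)\le L|q|$ for some $L>0$.

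A vector $w$ solves (\ref{program}) exactly when $w\in M(p)$, where $p$ is the unique minimizer of $\frac12|p-y|^2+\tau N(p)$ over $\cQ$. Comparing $p$ with $p+t(q-p)$, using the convexity of $N$, and letting $t\downarrow0$ gives
\begin{equation}\label{vi}
\langle y-p,\,q-p\rangle\le\tau\big(N(q)-N(p)\big)\qquad\text{for all }q\in\cQ.
\end{equation}
For $q\in\R^T$ and $\rho\ge0$, let $G_\rho(q)$ be the minimizer $p$ for the target $y=c+Bq$. In particular, $G_0(q)=\pr_{\cQ}(c+Bq)$. Let $h$ be the Euclidean operator norm of $(I-B)^{-1}$.

\paragraph{The outputs converge.}
Let $e=q-q'$ and $g=G_\rho(q)-G_\rho(q')$. Apply (\ref{vi}) at each of the two minimizers, tested against the other, and add. The result is $|g|^2\le\langle Be,g\rangle$, and so
\[
|g|^2+|g-Be|^2\le|Be|^2\le|e|^2.
\]
Also $|e-g|+|g-Be|\ge|e-Be|\ge|e|/h$. Hence, for $\alpha\in[0,1]$,
\begin{equation}\label{contract}
\begin{aligned}
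|(1-\alpha)e+\alpha g|^2&=(1-\alpha)|e|^2+\alpha|g|^2-\alpha(1-\alpha)|e-g|^2\\
&\le|e|^2-\alpha(1-\alpha)\big(|g-Be|^2+|e-g|^2\big)
\le\Big(1-\frac{\alpha(1-\alpha)}{2h^2}\Big)|e|^2.
\end{aligned}
\end{equation}
Taking $\alpha=1/2$ shows that $(I+G_\rho)/2$ is a contraction, so $G_\rho$ has a unique fixed point $q_\rho\in\cQ$. For $\rho=0$ this shows that $\W^\star=M(q_0)$, which is nonempty. For $\rho>0$, put $p_k=A\hat w_k=G_\rho(Aw_k)$, so that $Aw_{k+1}=(1-\alpha_k)Aw_k+\alpha_kp_k$. Since $\sum_k\alpha_k(1-\alpha_k)=\infty$, applying (\ref{contract}) to the pair $Aw_k,q_\rho$ gives $Aw_k\to q_\rho$. Thus $y_k\to c+Bq_\rho$, and $p_k\to q_\rho$ because $|g|\le|e|$.

\paragraph{The limit has bias $\mathcal O(\rho)$.}
Let $e=q_\rho-q_0$. Adding (\ref{vi}) at the two fixed points gives the middle inequality in
\[
\frac{|e|^2}{h^2}\le|e-Be|^2+|e|^2-|Be|^2=2\langle e-Be,e\rangle\le2\tau\big(N(q_0)-N(q_\rho)\big)\le\rho TL|e|.
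\]
With $C_0=h^2TL$, we obtain
\begin{equation}\label{bias}
|q_\rho-q_0|\le C_0\rho,\qquad N(q_\rho)\le N(q_0).
\end{equation}

\paragraph{The parameters converge.}
The continuity of $N$ and $R$ gives the following fact.
\begin{equation}\label{closed}
\text{If $a_n\in M(r_n)$ and $r_n\to q$, then $(a_n)$ is bounded and its cluster points lie in $M(q)$.}
\end{equation}
Also, for every nonempty convex set $E$,
\begin{equation}\label{avg}
\limsup_k\dist(w_k,E)\le\limsup_k\dist(\hat w_k,E).
\end{equation}
Indeed, if $\dist(\hat w_k,E)\le\delta$ for all large $k$, then $\dist(w_{k+1},E)-\delta\le(1-\alpha_k)(\dist(w_k,E)-\delta)$ for those $k$ by convexity, and $\sum_k\alpha_k=\infty$.

By (\ref{closed}), the sequence $\hat w_k\in M(p_k)$ is bounded. Its cluster points lie in $M(q_\rho)$, which is the solution set of (\ref{program}) at the limiting target. If this set is a single point, $\hat w_k$ converges. If instead the block norms converge, then all cluster points have the same block norms. The midpoint of two distinct ones would have the same output and a smaller penalty, which is impossible, so again $\hat w_k$ converges. In both cases $w_k$ has the same limit, by (\ref{avg}).

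\paragraph{The parameters have bias $\mathcal O(\rho)$.}
Each $w^\star\in\W^\star$ has an open neighborhood on which
\begin{equation}\label{near}
|[w-w^\star]_j|\le|[w]_j|\qquad\text{for all }j.
\end{equation}
This is because (\ref{near}) is an identity on the zero blocks of $w^\star$, and is strict at $w=w^\star$ on the others. By (\ref{closed}), there is an $\varepsilon>0$ such that the union of these neighborhoods contains $M(q)$ whenever $q\in\cQ$ and $|q-q_0|<\varepsilon$. The choice of $\varepsilon$ does not involve $\rho$.

Suppose that $C_0\rho<\varepsilon$. For large $k$ we have $|p_k-q_0|<\varepsilon$, so $\hat w_k$ satisfies (\ref{near}) for some $w^\star\in\W^\star$. Then $e=\hat w_k-w^\star$ vanishes on the zero blocks of $\hat w_k$, and (\ref{eig}) gives
\[
\lambda T|e|^2\le|p_k-q_0|^2+\tau R(e)\le|p_k-q_0|^2+\tau\sqrt{2P}\,|e|.
\]
It follows that $|e|\le|p_k-q_0|/\sqrt{\lambda T}+\rho\sqrt{2P}/(2\lambda)$, where $\lim_k|p_k-q_0|\le C_0\rho$.

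Suppose instead that $C_0\rho\ge\varepsilon$. Since $|w|\le R(w)$, we have $\dist(\hat w_k,\W^\star)\le N(p_k)+N(q_0)$. By (\ref{bias}), the limit of the right-hand side is at most $2N(q_0)\le2N(q_0)C_0\rho/\varepsilon$.

In both cases, (\ref{avg}) gives $\limsup_k\dist(w_k,\W^\star)\le C\rho$ with
\[
C=\max\left\{\frac{C_0}{\sqrt{\lambda T}}+\frac{\sqrt{2P}}{2\lambda},\ \frac{2N(q_0)C_0}{\varepsilon}\right\}.
\]
When $w_k\to w$, take $w^\star$ to be the point of $\W^\star$ nearest to $w$. \qed

\section{Conclusions}
On a fixed batch, the episodic convex algorithm is a damped proximal iteration on the outputs of the network. This gives a short proof of convergence and of the bound $|w-w^\star|\le C\rho$, for every horizon and with $C$ independent of $\rho$. The result concerns the Bellman equation along the recorded trajectory, and it makes no claim about states and actions outside that trajectory.

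With greedy data collection, the hypotheses of \cite{gattami} do not ensure convergence, even for a constant cost. It remains to find exploration or replay conditions under which a parameter bound of this kind holds for changing batches.

\end{document}
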